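\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Identification and Estimation of Simultaneous Equation Models from a Single Non-Diagonal Cumulant Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One cumulant tensor of order $h>2$ is known to identify a system of $d$ linear simultaneous equations with correlated errors, provided that the tensor is diagonal. We weaken diagonality in two ways and still leave the covariance unrestricted. First, cross-cumulants may be of any size and in unknown positions, as long as no two nonzero entries differ in exactly one index. For every $d$, every $h$ and every such pattern, the sparsest representation of this kind is generically the true one, apart from one explicit exception at $h=4$. It can be computed by a geodesically convex minimization followed by eigenvector problems. Second, only $d(d-1)$ cross-cumulants need vanish if the others satisfy a norm bound that does not depend on $d$. This result needs no genericity, and none of its zeros can be dropped. For the fourth cumulants produced by common stochastic volatility, we list all values at which identification fails. The two main results lead to a $\sqrt n$-consistent, asymptotically normal estimator.
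\end{abstract}

{\small\textbf{\textit{JEL:}} C10, C30, C38}

\section{Introduction and Literature Review}

In a simultaneous system $\Lambda X=S$, any invertible recombination of the equations describes the data equally well. Without instruments, the choice among these recombinations has to come from the distribution of the errors $S$. How little must one assume about that distribution?

\citet{comon} showed that independent non-Gaussian errors determine $\Lambda$ up to the order and scale of its rows. Later econometric work replaced independence by restrictions on a few moments \citep{bonhomme,guay,lanne}. \citet[Theorem~5.1 and Appendix~A]{jiang} requires only that one cumulant tensor of order $h>2$ be diagonal, with a nonzero diagonal. The rows of $\Lambda$ are then eigenvectors of a matrix formed from two contractions of that tensor, as in the decomposition method of \citet{harshman} and \citet{leurgans}. The errors may be correlated, which leaves room for measurement error and omitted variables.

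Diagonality is nevertheless demanding. It sets about $d^h/h!$ cumulants to zero, and at $h=4$ it fails when shocks share a volatility factor, a concern raised by \citet{montiel}. \citet[Theorem~5.10]{mz} accommodate common volatility by allowing \emph{reflectionally invariant} tensors, in which every index of a nonzero entry occurs an even number of times. \citet[Theorem~1.4]{rsz} obtain generic identification when only the entries indexed by $(j,i,\dots,i)$, $j\ne i$, vanish. Both papers assume uncorrelated errors and search over orthogonal matrices after whitening. Other results for dependent errors place graphical restrictions on $\Lambda$ itself \citep{tramontano,mrsz}. For an unrestricted $\Lambda$, these results offer either correlated errors or a non-diagonal cumulant tensor, but not both.

Our first contribution is to allow both. Theorem~\ref{thm:main} replaces diagonality by the condition that each column of the flattened tensor has at most one nonzero entry. The researcher need not know where these entries are. The condition covers the diagonal tensors of \citet{jiang}, all the reflectionally invariant tensors of \citet{mz}, and patterns with about $d^{h-1}/h!$ nonzero cross-cumulants. We determine the identified set for every such pattern and almost all cumulant values, and we compute $\Lambda$ from eigenvectors.

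Our second contribution consists of two results that hold without genericity. Theorem~\ref{thm:pairwise} uses only the $d(d-1)$ zeros of \citet{rsz}, with a dimension-free bound on the remaining cross-cumulants in place of uncorrelatedness. Theorem~\ref{thm:quartic} gives a necessary and sufficient condition for identification from a reflectionally invariant fourth cumulant. Section~6 treats estimation.

The proofs whiten the data with the cumulant tensor itself, and they borrow several ideas. Minimizing the norm of a tensor over a group orbit is due to \citet{kempf}; see \citet{verstraete} for the resulting normal form. Our support condition is known in invariant theory as \emph{freeness}, and it is known to reduce that minimization to diagonal matrices \citep{dadok,franz}. Lemmas~\ref{lem:whiten} and~\ref{lem:free}(a) are the elementary cases of these facts that we need. For independent sources, \citet{arora} whiten with fourth cumulants, and eigenmatrices of a cumulant operator appear in \citet{cardoso}. The Jacobian of the $d(d-1)$ zeros at a diagonal tensor goes back to Wakeford; see \citet[Theorem~1.9]{reznick}. What we add is the global uniqueness of the structural basis, the list of exceptions, and the recovery of the basis when the pattern is unknown.

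\section{Preliminaries: Cumulant Tensors}

Fix $d\ge2$ and $h\ge3$, and put $m=h-1$. All tensors are real, symmetric, and of order $h$ on $\R^d$. The \emph{flattening} $[T]$ is the $d\times d^m$ matrix with entries $T_{i\,i_2\cdots i_h}$. For a matrix $g$, let $g\bullet T$ be the tensor with flattening $g[T](g^\top)^{\otimes m}$. The $h$th cumulant tensor of a random vector satisfies $C_h(gS)=g\bullet C_h(S)$, and it is additive over independent summands. Its diagonal entries are written $\kappa_h(S_i)$.

We use the following notation.
\begin{enumerate}
\item \textbf{Norms.} $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

\item \textbf{Positions.} An entry of $T$ depends only on its \emph{position} $z=(z_1,\dots,z_d)$, where $z_i$ counts the occurrences of the index $i$. Let $n_z$ be the number of index tuples with position $z$. The polynomial of $T$ is $Q_T(x)=\sum_z n_zT_zx^z$, so $Q_{g\bullet T}(x)=Q_T(g^\top x)$. The \emph{pattern} of $T$ is the set of off-diagonal positions at which $T$ is nonzero.

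\item \textbf{Balance.} Put $M(T)=[T][T]^\top$. The tensor is \emph{balanced} if $M(T)=I$.

\item \textbf{An operator on symmetric matrices.} Let $T_{\cdot\cdot K}$ be the matrix obtained by fixing the last $h-2$ indices at the tuple $K$, and define
\[
\Phi_T(P)=\sum_K T_{\cdot\cdot K}\,P\,T_{\cdot\cdot K}.
\]
This operator is self-adjoint, and $\Phi_{O\bullet T}(OPO^\top)=O\Phi_T(P)O^\top$ for orthogonal $O$. We write $\cD$ for the diagonal matrices, $\cD^\perp$ for the symmetric matrices with zero diagonal, and $\Pi$ for the orthogonal projection onto $\cD$.

\item \textbf{Regularity.} For a $d\times d$ matrix $\xi$, put $\xi*T=\frac{d}{dt}(e^{t\xi}\bullet T)|_{t=0}$ and $J_T(\xi)_{ai}=(\xi*T)_{ai\cdots i}$. Explicitly,
\begin{equation}\label{eq:J}
J_T(\xi)_{ai}=\sum_b\xi_{ab}T_{bi\cdots i}+m\sum_b\xi_{ib}T_{abi\cdots i}.
\end{equation}
The tensor is \emph{regular} if $J_T$ is injective. Rescaling the coordinates preserves regularity. A diagonal tensor with nonzero diagonal entries is regular.
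\end{enumerate}

\section{Model Setup}

The observed vector $X\in\R^d$ has finite moments of order $h$ and satisfies $\Lambda X=S$. We keep the first two assumptions of \citet{jiang}:
\begin{itemize}
\item[A1)] $\Lambda$ is invertible.
\item[A2)] $\kappa_h(S_i)\ne0$ for every $i$.
\end{itemize}
Assumption A3 of that paper is that $C_h(S)$ is diagonal. We replace it by either of two weaker conditions:
\begin{itemize}
\item[A3a)] \textbf{Free support.} For every $(i_2,\dots,i_h)$, at most one $i$ has $C_h(S)_{i\,i_2\cdots i_h}\neq0$.
\item[A3b)] \textbf{Pairwise zeros and a bounded remainder.} $C_h(S)_{ji\cdots i}=0$ for $j\ne i$. Moreover, when the errors are scaled so that $|\kappa_h(S_i)|=1$, the off-diagonal part $N$ of $C_h(S)$ satisfies $\|[N]\|\le 1/(10m)$.
\end{itemize}
Call a pattern $E$ \emph{free} if no two positions, taken from $E$ or from the diagonal, differ by changing a single index. Given A2, Assumption A3a says that the pattern of $C_h(S)$ is free. In particular, it implies the pairwise zeros in A3b.

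In the examples below $S=\tilde S+\eta$, where $\eta$ is independent of $\tilde S$ and $C_h(\eta)=0$. For instance, $\eta$ may be Gaussian with any covariance matrix.
\begin{itemize}
\item \textbf{Common volatility.} Let $h=4$ and $\mathbb E[\tilde S_i\mid\tilde S_{-i}]=0$ for every $i$. A fourth cumulant vanishes if one of its indices occurs exactly once. Only the entries $iiii$ and $iijj$ survive, so A3a holds however the volatilities move together. At every even order, reflectional invariance implies A3a.

\item \textbf{Interactions among equations.} Let $h=3$, and take any family of triples of equations in which two triples share at most one equation. Start from independent skewed shifters. To each triple add a multiple of $(\zeta_1,\zeta_2,\zeta_1\zeta_2)$, using fresh independent random signs. Then A3a holds, with arbitrary co-skewness on each triple. For general $h$, the $h$-element sets with a given index sum modulo $d$ form a free pattern, and one of these patterns has at least $\binom dh/d$ members.

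\item \textbf{Pairwise mean independence.} If $\mathbb E[\tilde S_j\mid\tilde S_i]=0$ for all $j\ne i$, the pairwise zeros hold \citep[Theorem~2.3]{rsz}. Assumption A3b then allows every other cross-cumulant to be nonzero.
\end{itemize}

\section{Identification Concept: Unknown Patterns}

Two matrices are \emph{equivalent} if they agree up to a permutation and a nonzero scaling of their rows. Our assumptions cannot distinguish equivalent matrices.

\begin{definition}
An invertible matrix $L$ is \emph{admissible} if $LX$ satisfies A2 and A3a, with any pattern. It is \emph{sparsest} if the pattern of $C_h(LX)$ has the least cardinality among admissible matrices.
\end{definition}

Some rule of parsimony is needed at even orders. Rotating the diagonal polynomial $x_1^4+x_2^4$ through $45$ degrees gives $\frac12(x_1^4+6x_1^2x_2^2+x_2^4)$, which also has a free pattern. The next definition describes when such a rotation is available, and when it costs no extra term.

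\begin{definition}
Let $E$ be the pattern of $C_h(S)$. Distinct indices $i,j$ are \emph{twins} if $z_i=z_j$ for every $z\in E$. They form an \emph{exceptional pair} if $h=4$, the position $iijj$ belongs to $E$, no other member of $E$ involves $i$ or $j$, and $\kappa_4(S_i)\kappa_4(S_j)>0$.
\end{definition}

\section{Identification}

\subsection{Identification under Free Support}

For a tensor $T$ and an invertible matrix $g$, consider the criterion
\[
F_T(g)=\frac1{2h}\|g\bullet T\|_F^2-\log|\det g|.
\]
Its minimizers take the place of the usual whitening matrices.

\begin{lemma}\label{lem:whiten}
Suppose that $T$ is regular and $g_0\bullet T$ is balanced. The following are equivalent: $g$ minimizes $F_T$; $g\bullet T$ is balanced; $gg_0^{-1}$ is orthogonal.
\end{lemma}

\begin{proof}
Write $g=Oe^Pg_0$ with $O$ orthogonal and $P$ symmetric. The factor $O$ affects neither $F_T$ nor balance. Put $T_t=e^{tP}g_0\bullet T$ and $\varphi(t)=F_T(e^{tP}g_0)$. The map $T\mapsto P*T$ is self-adjoint, so
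\begin{equation}\label{eq:convex}
\varphi'(t)=\langle P,M(T_t)-I\rangle,\qquad \varphi''(t)=\tfrac2h\|P*T_t\|_F^2.
\end{equation}
For invertible $k$ we have $P*(k\bullet T)=k\bullet((k^{-1}Pk)*T)$. Regularity therefore gives $\varphi''>0$ whenever $P\ne0$. Since $\varphi'(0)=0$, it follows that $\varphi(1)>\varphi(0)$ and $\varphi'(1)>0$. Thus, if $P\neq0$, then $g$ is not a minimizer and $g\bullet T$ is not balanced.
\end{proof}

\begin{lemma}\label{lem:free}
Let $T$ have a free pattern $E$.
\begin{itemize}
\item[(a)] If its diagonal entries are nonzero, then $\Delta\bullet T$ is balanced for some positive diagonal matrix $\Delta$.
\item[(b)] $\Phi_T$ preserves $\cD$ and $\cD^\perp$. On $\cD$ it acts by $\Phi_T(\diag v)=\diag(Wv)$, where
\begin{equation}\label{eq:W}
W_{ij}=\frac1{hm}\sum_{z\in E}n_zT_z^2\,z_iz_j\quad(i\ne j),\qquad \sum_jW_{ij}=M(T)_{ii}.
\end{equation}
\end{itemize}
\end{lemma}

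\begin{proof}
(a) The function $t\mapsto F_T(e^{\diag t})$ is bounded below by $\sum_i(T_{i\cdots i}^2e^{2ht_i}/(2h)-t_i)$, so it attains a minimum. Let $\Delta=e^{\diag t}$ at that point. The first-order conditions say that $M(\Delta\bullet T)$ has unit diagonal. Its other entries vanish because the rows of $[T]$ have disjoint supports.

(b) The $(a,b)$ entry of $\Phi_T(\diag v)$ is $\sum_{j,K}v_jT_{ajK}T_{bjK}$. It vanishes for $a\ne b$, so $\cD$ is invariant, and self-adjointness makes $\cD^\perp$ invariant. Taking $a=b=i$ gives $W_{ij}=\sum_KT_{ijK}^2$. For $i\neq j$, a fraction $z_iz_j/(hm)$ of the tuples with position $z$ begin with $(i,j)$.
\end{proof}

Together, the lemmas reduce the search for $\Lambda$ to a search over orthonormal bases, with no use of second moments. We now specify the cumulant values for which we carry out that search.

Fix a free pattern $E$ and signs $\sigma\in\{\pm1\}^d$. Consider the balanced tensors whose diagonal has these signs and whose pattern is contained in $E$. They are the tensors $T(\theta)$ with off-diagonal entries $\theta=(\theta_z)_{z\in E}$ and diagonal entries
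\begin{equation}\label{eq:kappa}
\kappa_i(\theta)=\sigma_i\Bigl(1-\frac1h\sum_{z\in E}n_zz_i\theta_z^2\Bigr)^{1/2}.
\end{equation}
Here $\theta$ ranges over the set $\Theta$ on which all the radicands are positive. This set is open, convex, and symmetric about $0$. The following finitely many functions of $T=T(\theta)$ are real-analytic on $\Theta$:
\begin{itemize}
\item[G1)] the coordinates $\theta_z$, and $\det J_T$;
\item[G2)] the resultant of the characteristic polynomials of $\Phi_T$ on $\cD$ and on $\cD^\perp$;
\item[G3)] $s_i([T]s^{\otimes m})_i-s_j([T]s^{\otimes m})_j$, for all $s\in\{0,\pm1\}^d$ and all $i,j$;
\item[G4)] the contractions $T(s,\dots,s,s',s')$, for all $s,s'\in\{0,\pm1\}^d$;
\item[G5)] $(W\mathbf 1_C)_i-(W\mathbf 1_C)_j$, for all index sets $C$ and all $i,j$.
\end{itemize}
Call $T(\theta)$ \emph{generic} if each of these functions is either nonzero at $\theta$ or identically zero on $\Theta$. Almost every $\theta$ has this property. By Lemma~\ref{lem:free}(a), the smooth maps $(\Delta,\theta)\mapsto\Delta\bullet T(\theta)$ cover all tensors with pattern $E$ and nonzero diagonal entries. These maps act between spaces of equal dimension, so they send null sets to null sets. Hence almost every tensor with pattern $E$ is a rescaling of a generic one. If $E$ is empty, then $\Theta$ is a point and no value is excluded.

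At $\theta=0$ the tensor is diagonal and $\Phi_T=\Pi$, which has eigenvalue $1$ on $\cD$ and $0$ on $\cD^\perp$. So the functions in G1 and G2 are not identically zero. A generic $T$ is therefore regular, has pattern exactly $E$, and has disjoint spectra on $\cD$ and $\cD^\perp$. It follows that
\begin{equation}\label{eq:poly}
\cD\text{ is a sum of eigenspaces of }\Phi_T,\quad\text{and}\quad \Pi\text{ is a polynomial in }\Phi_T.
\end{equation}

Call a unit vector $u$ a \emph{candidate} if $[T]u^{\otimes m}$ is a multiple of $u$ and $u$ is an eigenvector of $\Phi_T^k(uu^\top)$ for every $k\ge0$. If $O$ is orthogonal and $O\bullet T$ has a free pattern, then every row of $O$ is a candidate. Indeed, the first property expresses the pairwise zeros, and the second follows from Lemma~\ref{lem:free}(b) applied to $O\bullet T$. In particular, the coordinate vectors $e_i$ are candidates.

\begin{lemma}\label{lem:candidate}
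Let $T$ be generic. Every candidate is proportional to some $s\in\{0,\pm1\}^d$. Any two indices in the support of $s$ are twins, and $s_i^h\sigma_i$ is constant on that support.
\end{lemma}

\begin{proof}
By \eqref{eq:poly}, a candidate $u$ is an eigenvector of $\Pi(uu^\top)=\diag(u_1^2,\dots,u_d^2)$. Its nonzero entries thus have a common absolute value, which gives $s$.

Let $i,j$ lie in the support of $s$. Since $[T]s^{\otimes m}$ is a multiple of $s$, the function in G3 vanishes at $\theta$, and hence on all of $\Theta$. That function equals $s_i^h\kappa_i(\theta)-s_j^h\kappa_j(\theta)$ plus a linear function of $\theta$. Its even part must vanish, so $s_i^h\kappa_i\equiv s_j^h\kappa_j$. Evaluation at $0$ gives $s_i^h\sigma_i=s_j^h\sigma_j$. Squaring and using \eqref{eq:kappa} gives $z_i=z_j$ for all $z\in E$.
\end{proof}

Given an orthonormal basis of candidates, join two of its vectors when their supports overlap. Each connected component is an orthonormal basis of a coordinate subspace $\R^B$, and we call $B$ a \emph{block}. The \emph{cost} of the basis is the size of the pattern of $T$ written in that basis.

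\begin{lemma}\label{lem:cost}
Let $T$ be generic, and take an orthonormal basis of candidates. If $h$ is odd, every block is a singleton. If $h$ is even and $B$ is a block with $|B|\geq2$, then replacing its vectors by $(e_i)_{i\in B}$ strictly lowers the cost, unless $B$ is an exceptional pair. In that case the cost is unchanged.
\end{lemma}

\begin{proof}
For odd $h$, Lemma~\ref{lem:candidate} shows that each candidate is proportional to $\sigma$ on its support. Two such vectors are orthogonal only if their supports are disjoint. The $d$ supports are therefore singletons.

Let $h$ be even and $k=|B|\ge2$. The indices in $B$ are twins with a common sign, so by \eqref{eq:kappa} they have a common diagonal entry $\kappa$. Use the standard coordinates $x$ on $\R^B$, and let $w$ be the coordinates of the given basis on its orthogonal complement. With $\pi=\prod_{i\in B}x_i$, the polynomial of $T$ is
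\begin{equation}\label{eq:block}
\kappa\sum_{i\in B}x_i^h+c\,\pi^{h/k}+\sum_\mu a_\mu\,\pi^{r(\mu)}\mu(w).
\end{equation}
Here $\mu$ runs over distinct nonconstant monomials, $a_\mu\ne0$, and $r(\mu)=(h-\deg\mu)/k$ is a nonnegative integer. The coefficient $c$ is zero unless $k$ divides $h$.

Now pass from $x$ to the coordinates $y$ of the given basis of $\R^B$. Some $x_i$ involves at least two of the $y_a$, so no positive power of $\pi$ is a monomial in $y$. Each term of the last sum with $r(\mu)\ge1$ therefore becomes at least two off-diagonal terms. Terms with $r(\mu)=0$ are unchanged, and terms belonging to different $\mu$ cannot cancel.

The part of \eqref{eq:block} that does not involve $w$ has at most one off-diagonal term in $x$. In the coordinates $y$, the monomial $y_a^{h-2}y_b^2$ occurs whenever the corresponding vectors overlap. To see this, note that the relevant function in G4 takes the value $\pm\sum_i s_i^{h-2}(s_i')^2\ne0$ at $\theta=0$. There are at least $k-1$ overlapping pairs. They give at least $k-1$ off-diagonal terms if $h=4$, and at least $2(k-1)$ if $h\ge6$.

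The cost is thus strictly larger in $y$ than in $x$, unless $h=4$, $k=2$, $c\ne0$, and every $r(\mu)$ is zero. These conditions say that $B$ is an exceptional pair. The basis of $\R^B$ is then $(e_i\pm e_j)/\sqrt2$ up to signs, and
\[
\kappa(x_i^4+x_j^4)+c\,x_i^2x_j^2=\bigl(\tfrac\kappa2+\tfrac c4\bigr)(y_1^4+y_2^4)+\bigl(3\kappa-\tfrac c2\bigr)y_1^2y_2^2 .
\]
Both coefficients on the right are nonzero by G4, so the pattern is unchanged.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $h\ge3$, let $E$ be any free pattern, and assume A1 and A2. The following hold for Lebesgue-almost every $C_h(S)$ with pattern $E$, and for every such tensor if $E$ is empty.
\begin{itemize}
\item[(i)] All admissible matrices are equivalent to $\Lambda$ if and only if $h$ is odd or no two twins have $h$th cumulants of the same sign.
\item[(ii)] The sparsest matrices form exactly $2^p$ equivalence classes, one of them that of $\Lambda$, where $p$ is the number of exceptional pairs. In particular, for $h\ne4$ every sparsest matrix is equivalent to $\Lambda$. If $p>0$, even knowledge of $E$ does not identify $\Lambda$.
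\item[(iii)] A sparsest matrix can be computed from $C_h(X)$ alone, with probability one. The computation consists of one minimization of $F_{C_h(X)}$, followed by a number of arithmetic operations and symmetric eigendecompositions that is polynomial in $d$ for fixed $h$.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale the errors so that $T=C_h(S)$ is generic. Let $L=g\Lambda$ be admissible. By Lemma~\ref{lem:free}(a), we may rescale the rows of $L$ so that $g\bullet T$ is balanced. By Lemma~\ref{lem:whiten}, $g$ is then orthogonal, and its rows are an orthonormal basis of candidates.

(i) For odd $h$, Lemma~\ref{lem:cost} shows that $g$ is a signed permutation matrix. For even $h$ without twins of the same sign, Lemma~\ref{lem:candidate} shows the same.

Conversely, let $h$ be even and let $i,j$ be twins of the same sign. Replace $e_i,e_j$ by $(e_i\pm e_j)/\sqrt2$. By \eqref{eq:block}, the new polynomial is even in both new variables. Suppose that two of its positions differ in a single index. Then they have the same exponents in the new variables, so they come from two positions in \eqref{eq:block} that differ in a single index. This is impossible. The new diagonal entries are nonzero by G4. We have obtained an admissible matrix that is not equivalent to $\Lambda$.

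(ii) Apply Lemma~\ref{lem:cost} to the blocks of $g$ one at a time. The cost of $g$ is at least $|E|$, with equality exactly when each block is a singleton or an exceptional pair. Exceptional pairs are disjoint. Rotating any subset of them gives an admissible matrix with pattern $E$, and different subsets give inequivalent matrices.

(iii) By Lemma~\ref{lem:whiten}, any minimizer of $F_{C_h(X)}$ has the form $R=O\Lambda$ with $O$ orthogonal. Thus $C_h(RX)=O\bullet T$. Appendix~\ref{app:algorithm} computes from this tensor the vectors $u_i=Oe_i$, up to order, signs, and rotations of exceptional pairs. The required rows are $u_i^\top R$.
\end{proof}

The eigenvector structure behind the theorem is simple. By \eqref{eq:poly}, certain eigenspaces of the observable operator $\Phi_{C_h(RX)}$ add up to $O\cD O^\top$. A random matrix from that space has the $u_i$ as its eigenvectors. When cross-cumulants are small, the relevant eigenvalues are the $d$ largest, by continuity from $\theta=0$. The appendix is needed because large cross-cumulants can reorder the spectrum. Part (iii) counts exact operations and makes no claim about bit complexity.

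With $E$ empty, the theorem recovers the identification conclusion of \citet{jiang}. With $E$ reflectionally invariant, it removes the covariance restriction of \citet{mz} for almost all cumulant values, unless there is an exceptional pair.

\begin{remark}\label{rem:sharp}
The words ``almost every'' cannot be deleted. The cubic
\[
x_1^3+x_2^3+x_3^3-3x_1x_2x_3=\tfrac12(x_1+x_2+x_3)\bigl(3\|x\|^2-(x_1+x_2+x_3)^2\bigr)
\]
has a free pattern and is preserved by all rotations about $(1,1,1)$. Freeness, in turn, is the exact support condition for Lemma~\ref{lem:free}(a). If two rows of $[T]$ overlap and all nonzero entries are positive, no rescaling makes those rows orthogonal.
\end{remark}

\subsection{Extensions without Genericity}

\paragraph{Extension 1: Only $d(d-1)$ zero restrictions.}
Under A3b, rescaling need not balance the errors. They are, however, close to balanced in operator norm, uniformly in $d$. This is enough for exact and global identification.

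\begin{theorem}\label{thm:pairwise}
Let $d\ge2$ and $h\ge3$, and assume A1, A2 and A3b. If $L$ is invertible and $LX$ satisfies A2 and A3b, then $L$ is equivalent to $\Lambda$. The conclusion fails if any one of the $d(d-1)$ pairwise zeros is removed from A3b.
\end{theorem}

\begin{proof}
Put $\epsilon=1/(10m)\le1/20$. Scale both systems so that their diagonal cumulants are $\pm1$. Write $L=g\Lambda$ and $T=C_h(S)=D+N$, with $D$ diagonal. Then
\[
[D][D]^\top=I,\qquad [N][D]^\top=0,\qquad \|[N]\|\le\epsilon.
\]
Each matrix $N_{\cdot\cdot i\cdots i}$ is a submatrix of $[N]$. Hence \eqref{eq:J} gives $\|J_T(\xi)\|_F\ge(1-m\epsilon)\|\xi\|_F$, and $T$ is regular.

\emph{Step 1: a matrix near the identity balances $T$.} Let $G=I+P$, with $P$ symmetric and $\|P\|\le\rho:=4\epsilon^2$. The tensor $G^{1/2}\bullet T$ is balanced exactly when $[T]G^{\otimes m}[T]^\top=G^{-1}$. Write $G^{\otimes m}=I+K$, and split $K=K_1+K_2$, where $K_1$ is the part linear in $P$. Since $m\rho=0.4\epsilon\le0.02$,
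\[
\|K\|\le e^{m\rho}-1\le0.41\epsilon,\qquad \|K_2\|\le e^{m\rho}-1-m\rho\le0.09\epsilon^2 .
\]
We have $[D]K_1[D]^\top=m\Pi P$ because $m\ge2$, and $G^{-1}=I-P+P^2G^{-1}$. The balancing equation therefore reads $P+m\Pi P+\mathcal R(P)=0$, where
\[
\mathcal R(P)=[N][N]^\top+[D]K_2[D]^\top+\bigl([T]K[T]^\top-[D]K[D]^\top\bigr)-P^2G^{-1}.
\]
Bounding the four terms in order gives
\[
\|\mathcal R(P)\|\le\epsilon^2+0.09\epsilon^2+(2\epsilon+\epsilon^2)\,0.41\epsilon+\frac{\rho^2}{1-\rho}\le2\epsilon^2 .
\]
The inverse of $\mathrm{Id}+m\Pi$ is $\mathrm{Id}-\frac mh\Pi$, which at most doubles the operator norm. So $P\mapsto-(\mathrm{Id}-\frac mh\Pi)\mathcal R(P)$ maps the ball $\|P\|\le\rho$ continuously into itself. Brouwer's theorem supplies a solution $G$.

\emph{Step 2: each row of $g$ has a dominant entry.} Step 1 applied to $g\bullet T$ gives a second matrix $G'$. By Lemma~\ref{lem:whiten}, $g=(G')^{-1/2}OG^{1/2}$ with $O$ orthogonal. Thus $\|g\|$ and $\|g^{-1}\|$ are at most $\beta:=(1+9\epsilon^2)^{1/2}$. Note that $\beta^2\le1.0225$ and $\beta^m\le e^{0.45\epsilon}\le1.03$.

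Let $g_a=g^\top e_a$. The pairwise zeros of $g\bullet T$ say that
\begin{equation}\label{eq:dual}
\pm g^{-1}e_a=[D]g_a^{\otimes m}+[N]g_a^{\otimes m}.
\end{equation}
The entries of $[D]g_a^{\otimes m}$ are $\pm g_{ai}^m$. Taking norms gives $\beta^{-1}\le\beta^{m-1}\max_i|g_{ai}|+\epsilon\beta^m$, and so
\[
\max_i|g_{ai}|\ge\beta^{-m}-\epsilon\beta\ge1-1.5\epsilon\ge0.925 .
\]
No column of $g$ can hold two entries this large. Reorder the rows so that these entries lie on the diagonal. Then $\nu_a=g_a-g_{aa}e_a$ satisfies $\|\nu_a\|^2\le1.0225-0.925^2\le0.41^2$.

\emph{Step 3: the remaining entries vanish.} Since $[N]e_a^{\otimes m}=0$, the last term of \eqref{eq:dual} has norm at most
\[
\epsilon\,\|g_a^{\otimes m}-(g_{aa}e_a)^{\otimes m}\|\le\epsilon m\beta^{m-1}\|\nu_a\|.
\]
The part of $g^{-1}e_a$ outside coordinate $a$ consequently has norm at most
\[
\|\nu_a\|^m+\epsilon m\beta^{m-1}\|\nu_a\|\le0.6\|\nu_a\|.
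\]
Sum the squares over $a$, and write $\off$ for the off-diagonal part of a matrix. This gives $\|\off g^{-1}\|_F\le0.6\|\off g\|_F$.

The same bound gives $(g^{-1})_{aa}^2\ge\beta^{-2}-0.25^2>0.9$, so the largest entry in each row of $g^{-1}$ is also on the diagonal. Exchanging the two systems yields $\|\off g\|_F\le0.6\|\off g^{-1}\|_F$. Hence $g$ is diagonal.

Finally, take $T=D$. The map $g\mapsto((g\bullet D)_{ai\cdots i})_{a,i}$ has invertible derivative $J_D$ at $I$. We can therefore move one of its off-diagonal values away from zero while holding all its other values fixed. The resulting $g$ is close to $I$ and is not diagonal. The tensor $g\bullet D$ satisfies every requirement of A3b except the zero that was removed.
\end{proof}

We do not claim that the constant $1/(10m)$ is optimal. Some bound is necessary: the cubic in Remark~\ref{rem:sharp} has all the pairwise zeros and $\|[N]\|=1/\sqrt2$.

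\paragraph{Extension 2: An exact criterion under common volatility.}
Let $h=4$ and suppose that $C_4(S)$ is reflectionally invariant. Then
\[
\kappa_4(x^\top S)=\sum_{i,j}c_{ij}x_i^2x_j^2,\qquad c_{ii}=\kappa_4(S_i),\quad c_{ij}=3C_4(S)_{iijj}\quad(i\ne j).
\]
Rescaling the errors replaces $c_{ij}$ by $t_it_jc_{ij}$, with all $t_i>0$.

\begin{theorem}\label{thm:quartic}
Assume A1 and A2, and let $C_4(S)$ be reflectionally invariant. There is an invertible $L$, not equivalent to $\Lambda$, with $C_4(LX)$ reflectionally invariant if and only if, after some rescaling and relabeling of the errors, the matrix $c=(c_{ij})$ has one of these properties:
\begin{itemize}
\item[(a)] two of its rows are proportional;
\item[(b)] it is unchanged when the indices $1$ and $2$ are exchanged;
\item[(c)] it is unchanged by the index permutations $(12)(34)$ and $(13)(24)$, and $c_{12}+c_{13}+c_{14}=3c_{11}$.
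\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:quartic}. As an illustration, let $d\ge3$ and $S=\tau\zeta+\eta$, where $\tau$, $\zeta$ and $\eta$ are independent. Suppose that the scalar volatility $\tau>0$ is nonconstant, the $\zeta_i$ are independent and standardized, and $\eta$ is Gaussian with any covariance. All off-diagonal $c_{ij}$ then equal one positive number. Each of (a)--(c) forces two diagonal entries of $c$ to coincide, and such a coincidence gives (b). Under A2, reflectional invariance therefore identifies $\Lambda$ exactly when the $\zeta_i$ have distinct kurtoses. This is the sufficient condition that \citet[Theorem~5.10]{mz} give for this model when $\eta=0$.

\section{Estimation}

\subsection{Population Equations}

Give the rows of $\Lambda$ unit length. Under A2 and either A3a or A3b, $\Lambda$ solves the square system
\begin{equation}\label{eq:moments}
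C_h(LX)_{ji\cdots i}=0\quad(j\ne i),\qquad \|L^\top e_i\|=1\quad(1\le i\le d).
\end{equation}
These equations do not involve the unknown pattern. They may have many roots, and the identification theorems tell us which one to take.

\subsection{Sample Equations and Root Selection}

Let $\hat C$ be the $h$th cumulant tensor of the empirical distribution of $n$ observations, and let $\hat R$ be the positive definite minimizer of $F_{\hat C}$. Form a preliminary estimate $\hat g\hat R$ as follows.
\begin{itemize}
\item Under A3a, choose an orthogonal $\hat g$ and a free pattern $\hat E$ to minimize $|\hat E|$. The constraint is that every off-diagonal entry of $\hat g\hat R\bullet\hat C$ outside $\hat E$ is at most $n^{-1/4}$ in absolute value.
\item Under A3b, choose $\hat g$ to minimize the distance from $\hat g\hat R\bullet\hat C$ to the tensors with diagonal entries $\pm1$ that satisfy A3b. The constraint is $\|\hat g\|,\|\hat g^{-1}\|\le2$.
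\end{itemize}
Normalize the rows of $\hat g\hat R$, and let $\hat\Lambda$ be the nearest root of the sample version of \eqref{eq:moments}. Define $\hat\Lambda$ arbitrarily if any step has no solution. We make no claim about the running time of this estimator.

\begin{theorem}\label{thm:estimation}
Suppose that the observations are i.i.d.\ with $\mathbb E\|X\|^{2h}<\infty$, and that A1 and A2 hold. Assume either A3b, or that $C_h(S)$ is a rescaling of a generic tensor with no exceptional pair. Then, after a signed permutation of the rows of $\hat\Lambda$, the matrix $\sqrt n(\hat\Lambda-\Lambda)$ converges in distribution to a centered Gaussian matrix.
\end{theorem}

\begin{proof}
The tensor $\hat C$ is a polynomial in sample moments of order at most $h$, so $\sqrt n(\hat C-C_h(X))$ is asymptotically normal. Let $R$ be the population counterpart of $\hat R$. By \eqref{eq:convex}, the map $P\mapsto M(e^PR\bullet C_h(X))$ on symmetric matrices has a nonsingular derivative at $0$. The implicit function theorem gives a balancing matrix that depends smoothly on the tensor. Regularity is an open condition, so Lemma~\ref{lem:whiten} applies to $\Lambda\bullet\hat C$ with probability tending to one. Taking the positive definite polar factor gives $\hat R=R+O_p(n^{-1/2})$.

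Under A3a, the true rotation and pattern are feasible with probability tending to one. By compactness, $\hat g$ approaches in probability the set of orthogonal $g$ for which $C_h(gRX)$ has a free pattern of size at most $|E|$. In structural coordinates, the rows of such a $g$ are candidates. Lemma~\ref{lem:cost} then shows that $gR$ is equivalent to $\Lambda$.

Under A3b, Step 1 in the proof of Theorem~\ref{thm:pairwise} shows that the true $g$ is feasible. The criterion converges uniformly on a compact set, and by that theorem its limit vanishes only when $gR$ is equivalent to $\Lambda$. In both cases the normalized preliminary estimate is consistent up to a signed permutation.

It remains to check the Jacobian of \eqref{eq:moments}. Let $T=C_h(S)$. By \eqref{eq:J} and the pairwise zeros, $J_T$ preserves both the diagonal matrices and the matrices with zero diagonal. If the direction $\xi\Lambda$ lies in the kernel of the Jacobian, regularity therefore forces $\xi$ to be diagonal. The row normalizations then give $\xi=0$. So the root near $\Lambda$ is locally unique and is a smooth function of the cumulant tensor. With probability tending to one, the suitably signed and permuted $\hat\Lambda$ is this root. The delta method completes the proof.
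\end{proof}

\appendix

\section{The Computation in Theorem~\ref{thm:main}(iii)}\label{app:algorithm}

Every step below commutes with orthogonal changes of basis, so we may analyze it for the generic tensor $T$ itself. Write $\Phi=\Phi_T$. A random element of a subspace means a standard Gaussian element, and statements about it hold with probability one.

\emph{Step 1: separate the connected components.} Join $i$ and $j$ if they occur together in a member of $E$. By \eqref{eq:W}, $I-W$ is a Laplacian of this graph with positive edge weights. The eigenspace of $\Phi$ for the eigenvalue $1$ lies in $\cD$ by G2. It is therefore spanned by the matrices $\diag\mathbf 1_V$, where $V$ runs over the components. Diagonalizing a random element of it yields the subspaces $\R^V$. Those of dimension one are coordinate axes. The tensor is the direct sum of its restrictions to the $\R^V$, so we continue inside one component with $|V|\ge2$.

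\emph{Step 2: list the candidates.} For each collection of at most $h-1$ eigenspaces of $\Phi$, compute its \emph{closure}. This is the smallest linear space that contains the collection and $I$, and is closed under $\Phi$ and under $(P,P')\mapsto PP'+P'P$. Draw a random element of the closure and record the eigenvectors of its simple eigenvalues. Keep those that are candidates; only powers $\Phi^k$ with $k<d^2$ need checking. There are $O(d^{2h-2})$ collections, and each takes polynomially many operations.

We claim that every $e_i$ is recorded, up to sign. Since $|V|\ge2$, some eigenspace inside $\cD$ contains a nonscalar matrix. Its closure is a subalgebra of $\cD$ containing $I$. It thus consists of the diagonal matrices that are constant on the cells of a partition of $V$, and this partition has at least two cells.

Let $C$ be the cell containing $i$, and put $z(C)=\sum_{j\in C}z_j$. The closure is invariant under $\Phi$, so
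\[
(W\mathbf 1_C)_j=1-\frac1{hm}\sum_{z\in E}n_z\theta_z^2\,z_j\bigl(h-z(C)\bigr)
\]
is constant over $j\in C$. By G5 this holds identically in $\theta$. By connectedness, some $z\in E$ has $0<z(C)<h$. For this $z$, the multiplicity $z_j$ is constant and positive on $C$. Hence $|C|\le h-1$.

For each $j\in C\setminus\{i\}$, statement \eqref{eq:poly} provides an eigenspace inside $\cD$ that contains a matrix with different $i$th and $j$th diagonal entries. Adjoin these at most $h-2$ eigenspaces to the first one. The closure of the resulting collection has $\{i\}$ as a cell. So $e_i$ belongs to a simple eigenvalue of a random element, which proves the claim.

\emph{Step 3: select a basis.} Join two listed vectors if they are not orthogonal, and take the connected groups. All coordinate vectors are listed, so by Lemma~\ref{lem:candidate} each group spans a coordinate subspace $\R^B$ whose indices are twins. These indices occur together in a member of $E$. Thus $|B|\le h$, and the group has at most $3^h$ distinct vectors.

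Choose an orthonormal basis from each group. Then visit each group once, and replace its basis by one from the same group that minimizes the cost while the other bases are held fixed. By Lemma~\ref{lem:cost}, this selects the coordinate vectors, except that an exceptional pair may be left in its rotated form. \qed

\section{Proof of Theorem~\ref{thm:quartic}}\label{app:quartic}

Write $Q(x)=\sum_{i,j}c_{ij}x_i^2x_j^2$. Let $\alpha$ be a linear form with $\alpha(v)=1$. The reflection $x\mapsto x-2\alpha(x)v$ preserves $Q$ exactly when $Q(x+tv)$ is even in $t$ for all $x\in\ker\alpha$. Comparing the coefficients of $t$ and $t^3$, this means that
\begin{equation}\label{eq:reflect}
\tfrac14\partial_vQ(x)=\sum_{i,j}v_ic_{ij}x_ix_j^2=\alpha(x)p(x),\qquad \tfrac14\nabla Q(v)=a\alpha,
\end{equation}
for some number $a$ and some quadratic form $p=\sum_jp_jx_j^2+\sum_{j<k}p_{jk}x_jx_k$. We put $p_{kj}=p_{jk}$.

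\emph{Necessity.} Suppose that $Q(g^\top x)$ is even in each variable and that $g\Lambda$ is not equivalent to $\Lambda$. Conjugating the coordinate sign changes by $g^\top$ gives reflections that preserve $Q$. Their vectors $v$ are the rows of $g$, so one of them has at least two nonzero entries. Fix that reflection, and rescale the coordinates so that $\alpha=\sum_{i\in A}x_i$ for an index set $A$.

For $l\notin A$, the coefficient of $x_l^3$ in \eqref{eq:reflect} gives $v_lc_{ll}=0$, so $v_l=0$. Thus $|A|\ge2$ and $\sum_{i\in A}v_i=1$. For distinct $i,j,k\in A$ and for $l\notin A$, other coefficients give
\begin{equation}\label{eq:coef}
v_jc_{jj}=p_j,\qquad v_ic_{ij}=p_j+p_{ij},\qquad v_ic_{il}=p_l,\qquad p_{ij}+p_{jk}+p_{ik}=0 .
\end{equation}
For $i\in A$, put $\gamma_i=c_{ii}v_i^2$ and $r_i=\sum_{j\in A\setminus\{i\}}p_{ij}v_j$. The symmetry of $c$ yields
\[
v_iv_jc_{ij}=\gamma_j+p_{ij}v_j=\gamma_i+p_{ij}v_i.
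\]
The second identity in \eqref{eq:reflect} now reads $a=\gamma_i+v_ir_i$. Evaluating the first identity at $v$ gives $p(v)=a$. Its gradient at $v$ gives $3a\alpha=a\alpha+\nabla p(v)$, so $2a=2\gamma_i+r_i$. Combining these relations,
\begin{equation}\label{eq:r}
r_i(1-2v_i)=0,\qquad r_j-r_i=2(\gamma_i-\gamma_j)=2p_{ij}(v_j-v_i).
\end{equation}
In particular, $r$ is constant on $H=\{i\in A:v_i=\frac12\}$ and is zero on $A\setminus H$.

Suppose first that $p_{ij}=0$ for all distinct $i,j\in A$. By \eqref{eq:coef}, $v_i$ times the $i$th row of $c$ is the same vector for all $i\in A$. This vector is nonzero by A2, so (a) holds.

Suppose now that some $p_{ij}$ is nonzero. The last equation in \eqref{eq:coef} implies $p_{ij}=p_{kl}$ for any four distinct indices of $A$. If $|A|\ge5$, all the $p_{ij}$ would be equal, and hence zero. Three cases remain. In the last two, the graph with edges $\{ij:p_{ij}\ne0\}$ is connected, because a triangle with one nonzero edge has at least two.

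\emph{Case $|A|=2$.} Here $r_2-r_1=p_{12}(v_1-v_2)$. Then \eqref{eq:r} gives $v_1=v_2=\frac12$ and $\gamma_1=\gamma_2$. By \eqref{eq:coef}, (b) holds.

\emph{Case $|A|=3$.} If $r=0$, then \eqref{eq:r} and connectedness give $v_i=\frac13$ for all $i\in A$. Then $0=r_1=-p_{23}/3$, and likewise for the other two edges, a contradiction. So $r\ne0$, and $H$ is a nonempty proper subset of $A$. Label the indices so that $2$ and $3$ are both in $H$ or both outside it. Then $r_2=r_3\ne r_1$, and
\[
p_{12}(v_2-v_1)=p_{13}(v_3-v_1)\ne0.
\]
If $v_2\ne v_3$, then $H=\{1\}$ and $p_{23}=0$. This gives $0=r_2=p_{12}/2$, a contradiction. Hence $v_2=v_3\in\{\frac14,\frac12\}$, $p_{12}=p_{13}$, and $\gamma_2=\gamma_3$. By \eqref{eq:coef}, exchanging $2$ and $3$ preserves $c$, so (b) holds.

\emph{Case $|A|=4$.} For each $j$ we have $\sum_{i\ne j}p_{ij}=0$, so $\sum_ir_i=0$. Since $r$ is constant on $H$ and zero elsewhere, $r=0$. By \eqref{eq:r} and connectedness, $v_i=\frac14$ on $A$ and the $\gamma_i$ are equal. Then \eqref{eq:coef} gives $c_{ij}=c_{11}+4p_{ij}$ and $c_{il}=4p_l$, so (c) holds.

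\emph{Sufficiency.} In case (a), $Q$ depends on two variables only through $x_i^2+\lambda x_j^2$, with $\lambda\ne0$. It is thus preserved by a one-parameter group of elliptic or hyperbolic rotations. In case (b), $Q$ is even in each of $x_1+x_2$, $x_1-x_2$, $x_3,\dots,x_d$.

In case (c), take $A=\{1,2,3,4\}$, $\alpha=\sum_{i\in A}x_i$, and $v=\frac14\mathbf 1_A$. Set $p_j=c_{11}/4$ and $p_{ij}=(c_{ij}-c_{11})/4$ on $A$, set $p_l=c_{1l}/4$ outside $A$, and let the other coefficients of $p$ vanish. Then \eqref{eq:reflect} holds, so $I-\frac12\mathbf 1_A\mathbf 1_A^\top$ preserves $Q$. Each case gives a reflectionally invariant representation that is not equivalent to $\Lambda$. \qed

\end{document}
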